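# Near-Exact VC Dimensions for Alkemic Predicates on Sets and Multisets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predicates that count the elements of a multiset satisfying a condition and compare the count with a threshold. Ng proved that, given enough thresholds, $\binom{d}{\lfloor d/2\rfloor}$ pairwise disjoint conditions suffice for VC dimension $d$. We extend this theorem to conjunctions of attribute tests, which overlap and can be exponentially more numerous than the underlying tuples. For equality tests and a long enough range of thresholds, we determine the VC dimension to within one, for all parameter values. For arbitrary tests and arbitrary thresholds, we determine it to within an additive $O(\log(n+1))$, where $n$ bounds the length of the conjunctions. The second result also sharpens Ng's bound for sets.

## 1 Introduction

The aim of this paper is to calculate the VC dimension of the counting predicates with which the decision-tree learner ALKEMY [9] splits sets and multisets. Such a predicate is given by a base predicate $b$ and a threshold $y$. It accepts a multiset when at least $y$ of its elements satisfy $b$.

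The closest earlier work is that of Ng [11]. Write $W(d)=\binom d{\lfloor d/2\rfloor}$. The main theorem there [11, Theorem 20] says that $W(d)$ equality tests on one attribute, together with $d+1$ thresholds, give VC dimension at least $d$. To apply it to another base class, one must give each base predicate a private element. This is wasteful for conjunctions: on $m$ Boolean attributes there are $3^m$ conjunctions but only $2^m$ tuples.

We show that private elements are not needed. For $M$ base predicates and $c$ thresholds, a simple upper bound on the VC dimension is

$$U(M,c)=\max\{d\ge0: W(d)\le M,\ 2^d\le Mc\}.$$

Let the base predicates be the $M$ conjunctions of at most $n$ tests on $m$ attributes. We prove the following.

- For equality tests and a long enough range of thresholds, the VC dimension is $U(M,\infty)$ or $U(M,\infty)-1$ (Theorem 14). Both values occur. Thus, at a cost of one, Ng's theorem holds with every conjunction counted.
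- For every family of tests and every set of $c$ thresholds, the VC dimension is $U(M,c)-O(\log(n+1))$ (Theorem 11).
- For conjunctions of equality tests of one fixed length and a single large threshold, the VC dimension is exactly the integer part of the logarithm of their number (Corollary 15).

For conjunctions on $m$ Boolean attributes, the lower bounds obtainable from [11] are $m$ for sets and $m+\frac12\log m+O(1)$ for multisets. The true values turn out to be $m\log3-O(\log m)$ and $m\log 3+\frac12\log m+O(1)$.

Section 2 defines the predicate classes and Section 3 gives the upper bound. The lower bounds are proved in Section 4 and illustrated in Section 5. Sections 6 and 7 discuss the results, open questions and related work.

## 2 Alkemic Predicates

Throughout, $\log$ is to base 2, $\mathbb N=\{1,2,\dots\}$ and $[d]=\{1,\dots,d\}$. A predicate on a finite set $X$ is identified with a subset of $X$. For a multiset $t$ over $X$ and $b\subseteq X$, let $\#(t,b)$ be the number of elements of $t$ in $b$, counted with multiplicity.

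**Definition 1.** *Let $\mathcal B$ be a non-empty class of predicates on $X$ and let $\emptyset\neq Y\subseteq\mathbb N$. Then $\mathcal F(\mathcal B,Y)=\{f_{b,y}:b\in\mathcal B,\ y\in Y\}$, where $f_{b,y}(t)=1$ if and only if $\#(t,b)\ge y$.*

In ALKEMY's notation, $f_{b,y}$ is $(\mathit{domMcard}\ b)\circ(\ge y)$. The predicate $f_{b,1}$ depends only on the underlying set, on which it is $\mathit{setExists}_1\ b$.

**Definition 2.** *A* test family *on a finite set $A$ is a family $\mathcal T$ of $k\ge1$ distinct non-empty proper subsets of $A$. A* conjunction *is a set $b=b_1\times\dots\times b_m$ with each $b_i\in\mathcal T\cup\{A\}$. It* tests *the coordinates $i$ with $b_i\ne A$, and their number is its* length. *For $m\ge n\ge1$, the class of conjunctions of length at most $n$ is denoted $\mathcal B_{m,n}$.*

Thus $|\mathcal B_{m,n}|=\sum_{i=0}^n\binom mik^i$.

*Example 3.* The *equality tests* on a set of $q\ge2$ symbols are its singletons. Apart from the conjunction of length zero, $\mathcal F(\mathcal B_{1,1},Y)$ is then the class of [11, Theorem 20]. Apart from that conjunction and the constant 0, $\mathcal F(\mathcal B_{m,n},\{1\})$ is the class $\mathcal G_{m,n}$ of [11, Theorem 17].

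## 3 Upper Bounds

A class $\mathcal F$ *shatters* a set of individuals if it picks out each of its subsets, and $VCD(\mathcal F)$ is the largest size of a shattered set. This quantity determines the distribution-free sample complexity of $\mathcal F$ [2]. It also enters the error bounds for decision trees with node functions in $\mathcal F$ [6].

The next bound combines the usual counting bound with the argument used by Gey [5] for axis-parallel cuts. A *chain* is a family of sets totally ordered by inclusion.

**Proposition 4.** $VCD(\mathcal F(\mathcal B,Y))\le U(|\mathcal B|,|Y|)$.

*Proof.* Suppose $d$ multisets are shattered. Then $2^d\le|\mathcal B||Y|$. For fixed $b$, the subsets picked out by the $f_{b,y}$ form a chain, so at most one has size $\lfloor d/2\rfloor$. Hence $W(d)\le|\mathcal B|$. □

We record some estimates. Put $\omega_d=W(d)/2^d$. For $j\ge1$ we have $\omega_{2j-1}=\omega_{2j}$ and $\omega_{2j+2}/\omega_{2j}=(2j+1)/(2j+2)$. So $2j\,\omega_{2j}^2$ increases with $j$, while $(2j+1)\omega_{2j}^2$ decreases. It follows that

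$$(d+1)\omega_d^2\le\tfrac34\quad(d\ge1),\qquad (d+1)\omega_d^2\ge\tfrac9{16}\quad(d\ge3).\tag{1}$$

Consequently, with an absolute implied constant,

$$U(M,c)=\log M+\log\min\{c,\sqrt{\log 2M}\}+O(1).\tag{2}$$

In particular, dividing $M$ by $K\ge1$ lowers $U(M,c)$ by $O(\log 2K)$.

## 4 Tools for Calculating VC Dimensions

We first build sets on which conjunctions produce all the required patterns, allowing several attempts. We then merge the attempts and bring in thresholds. Last, we give an explicit and sharper construction for equality tests.

Three parameters of a test family will be used.

- Let $k_0\ge 1$ be the largest number for which there are tests $E_1,\dots,E_{k_0}$ and symbols $a_0,\dots,a_{k_0}$ with $a_i\in E_j$ exactly when $i=j$. Put $\kappa=k/k_0$.
- Let $\theta<1$ be the maximum of $|E\cap E'|/\sqrt{|E||E'|}$ over distinct $E,E'\in\mathcal T\cup\{A\}$.
- Let $\nu$ be the number of distinct sizes of tests.

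Unless stated otherwise, implied constants and the meaning of "$n$ is large" depend only on upper bounds for $\kappa$, $\nu$ and $1/(1-\theta)$. For equality tests $k_0=q-1$, so $\kappa\le2$, $\theta\le2^{-1/2}$ and $\nu=1$. The constants are then absolute.

### 4.1 Sets

Following [11], a class *disintegrates* a set if it picks out each singleton of that set. A product of disintegrated sets is disintegrated by the products of the corresponding predicates. The first lemma is the default-symbol construction of [11], restricted to one length.

**Lemma 5.** *The conjunctions of length $n$ disintegrate a subset of $A^m$ of size $\binom mnk_0^n$.*

*Proof.* Take the tuples with exactly $n$ entries in $\{a_1,\dots,a_{k_0}\}$ and all other entries $a_0$. To isolate one of them, apply the test $E_j$ wherever it has the entry $a_j$, $j\ge1$. □

**Definition 6.** *A* system of order $\ell$ *on $X$ is a tuple $(P;Z_1,\dots,Z_\ell)$ of subsets of $X$. A predicate $b$* realizes *$S\subseteq[\ell]$ in this system if $|b\cap P|=1$ and $\{j:b\cap Z_j\ne\emptyset\}=S$.*

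The set $P$ will later give us exact control over counts. The next proof uses the second moment and alteration methods [1].

**Lemma 7.** *Let $n$ be large, $m\ge n$ and $2\le k\le2n$. Put $R(n)=\lceil320\,n\ln\kappa\rceil+1$. There are $R(n)$ systems on $A^m$, of a common order*

$$\ell\ge\log\Big(\tbinom mnk^n\Big)-\nu\log(n+1)-1,$$

*such that every subset of $[\ell]$ is realized in one of them by a conjunction of length $n$.*

*Proof.* Group the conjunctions of length $n$ by the multiset of sizes of their tests. Let $\mathcal D$ be a largest group and $D=|\mathcal D|$. Then $D\ge\binom mnk^n/(n+1)^\nu$, and we take $\ell=\lfloor\log D\rfloor$.

The family $\mathcal D$ is invariant under permutations of the coordinates. Its members have a common density $p$ in $A^m$, and $p\le\theta^{2n}\le\frac12$. If $b,b'\in\mathcal D$ differ in $h$ coordinates, then $b\cap b'$ has density $\rho p$, where

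$$\rho=\prod_{i=1}^m\frac{|b_i\cap b_i'|}{\sqrt{|b_i||b_i'|}}\le\theta^h.$$

*Stage 1: a random set.* Choose the integer $r\ge1$ with $(1-p)^r\ge\frac12>(1-p)^{r+1}$. Draw $x^1,\dots,x^r$ independently and uniformly from $A^m$. Obtain $x^{r+1}$ from $x^r$ by resampling each coordinate independently with probability $\lambda$. Let $Z=\{x^1,\dots,x^{r+1}\}$.

By symmetry, the probability that $Z$ misses $b$ is the same for all $b\in\mathcal D$. As $\lambda$ goes from 0 to 1, it passes continuously from $(1-p)^r$ to $(1-p)^{r+1}$. Fix $\lambda$ so that it is $\frac12$. Then $Z$ meets both $b$ and $b'$ with the same probability as it misses both. Call this probability $\phi(b,b')/4$.

We have $\phi(b,b)=2$. If $b$ and $b'$ test disjoint sets of coordinates, then $\phi(b,b')=1$, since different coordinates are generated independently. In every case, looking only at $x^1,\dots,x^r$ and using Bernoulli's inequality gives

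$$\phi(b,b')\le4\big(1-(2-\rho)p\big)^r\le4(1-p)^{r(2-\rho)}\le\frac{2^\rho}{(1-p)^2}\le2^{\rho+4p}.\tag{3}$$

*Stage 2: the second moment.* We claim that, for each $b\in\mathcal D$,

$$\frac1D\sum_{b'\in\mathcal D}\phi(b,b')^\ell\le5.\tag{4}$$

Put $h_0=\lceil\sqrt n\rceil$. Since $n$ is large, $\theta^{h_0}+4p\le n^{-2}$ and $\theta+4p\le(1+\theta)/2$. We divide the $b'$ into four kinds.

1. The term $b'=b$ contributes $2^\ell/D\le1$.
2. Those $b'$ that test no coordinate tested by $b$ contribute at most 1.
3. Consider the other $b'$ with $h\ge h_0$. Each coordinate is tested by a fraction $n/m$ of $\mathcal D$, so these $b'$ form a fraction at most $\min\{1,n^2/m\}\le(n^2/m)^{1/n}$. By (3), each has $\phi^\ell\le D^{1/n^2}\le(km)^{1/n}$. They contribute at most $(kn^2)^{1/n}\le(2n^3)^{1/n}\le2$.
4. At most $(2km)^{h_0}$ conjunctions have $1\le h<h_0$. By (3), they contribute at most $(2km)^{h_0}D^{-(1-\theta)/2}$. Put $\xi=\log(km/n)\ge1$. Then $\log D\ge n\xi-\nu\log(n+1)\ge n\xi/2$ and $\log(2km)\le\xi\log4n$. The logarithm of the contribution is thus at most $\xi\,(h_0\log4n-(1-\theta)n/4)\le0$.

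This proves (4).

*Stage 3: the systems.* Among $s=\lfloor1/p\rfloor$ independent uniform tuples, exactly one lies in a given $b\in\mathcal D$ with probability $sp(1-p)^{s-1}\ge\frac18$. We can therefore fix $P$ so that at least $D/8$ members of $\mathcal D$ meet it in exactly one point.

Let $Z_1,\dots,Z_\ell$ be independent copies of $Z$. Given $S\subseteq[\ell]$, let $N$ count the members of $\mathcal D$ realizing $S$ in $(P;Z_1,\dots,Z_\ell)$. Then $\mathbf EN\ge2^{-\ell}D/8$, and $\mathbf EN^2\le5\cdot4^{-\ell}D^2$ by (4). Hence

$$\mathbf P[N>0]\ge(\mathbf EN)^2/\mathbf EN^2\ge1/320.$$

Take $R(n)-1$ independent systems of this kind. The expected number of sets realized in none of them is at most $2^\ell\kappa^{-n}\le\binom mnk_0^n$. Fix an outcome with at most this many missing sets.

For the last system, let $P$ be the set of Lemma 5. Assign distinct points of $P$ to the missing sets, and let $Z_j$ consist of the points whose set contains $j$. This system realizes all the missing sets. □

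### 4.2 Multisets

We use the theorem of de Bruijn, Tengbergen and Kruyswijk [4], which gives a partition of the subsets of $[d]$ into $W(d)$ chains.

**Lemma 8.** *Let $r\in\mathbb N$, $c\in\mathbb N\cup\{\infty\}$ and $d=\max\{U(r,c)-1,0\}$. The subsets of $[d]$ can be covered by $r$ chains of size at most $c$.*

*Proof.* We may assume $d\ge1$, so that $W(d+1)\le r$ and $2^{d+1}\le rc$. Start with a partition into $W(d)$ chains. If $c\ge d+1$ we are done. Otherwise cut each chain into as few pieces of size at most $c$ as possible. Since $W(d)\le\frac{d+2}{2(d+1)}W(d+1)$, the number of pieces is at most

$$\frac{2^d+(c-1)W(d)}c\le\frac r2+\frac r2\cdot\frac{c-1}c\cdot\frac{d+2}{d+1}\le r.\qquad\square$$

**Lemma 9.** *Let $\mathcal B$ and $\mathcal B'$ be classes on $X$ and $X'$. Suppose that*

1. *$\mathcal B$ disintegrates a set of size $rR$;*
2. *each subset of $[\ell]$ is realized by a member of $\mathcal B'$ in one of $R$ given systems on $X'$;*
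3. *the subsets of $[d]$ are covered by $r$ chains of size at most $|Y|$.*

*Then $VCD(\mathcal F(\{b\times b':b\in\mathcal B,\ b'\in\mathcal B'\},Y))\ge\ell+d$.*

*Proof.* List $Y$ as $y_1<y_2<\cdots$. For a chain $C$ with members $S_1\supset S_2\supset\cdots$, put $v_C(j)=\max\{y_i:j\in S_i\}$, where $\max\emptyset=0$. Then $S_i=\{j:v_C(j)\ge y_i\}$. Let $\bar y$ be the largest $y_i$ whose index occurs in one of the chains.

Write the systems as $(P^a;Z_1^a,\dots,Z_\ell^a)$ for $a\in[R]$. Index the disintegrated points as $x_{C,a}$, and let $b_{C,a}$ isolate $x_{C,a}$. Define multisets over $X\times X'$ as follows, all unspecified multiplicities being zero.

- For $j\in[\ell]$, the multiset $t_j$ has multiplicity $\bar y$ on each set $\{x_{C,a}\}\times Z_j^a$.
- For $j\in[d]$, the multiset $t_j'$ has multiplicity $v_C(j)$ on each set $\{x_{C,a}\}\times P^a$.

Let $S\subseteq[\ell]$ and $S'\subseteq[d]$. Choose $b'$ realizing $S$ in system $a$, and a chain $C$ whose $i$-th member is $S'$. With base predicate $b_{C,a}\times b'$ and threshold $y_i$, we accept $t_j$ exactly for $j\in S$, and $t_j'$ exactly for $j\in S'$. □

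**Observation 10.** *Take $X'$ to be one point, $R=1$ and $\ell=0$. Lemmas 8 and 9 show that a class $\mathcal B$ disintegrating $r$ points has $VCD(\mathcal F(\mathcal B,Y))\ge U(r,|Y|)-1$. With uncut chains, Lemma 9 gives VC dimension at least $d$ whenever $r\ge W(d)$ and $|Y|\ge d+1$, which is [11, Theorem 20].*

We can now replace the number of disintegrated points by the number of all conjunctions.

**Theorem 11.** *For every test family there is a constant $K$ such that, for all $m\ge n\ge1$ and all non-empty $Y\subseteq\mathbb N$,*

$$U(|\mathcal B_{m,n}|,|Y|)-K\log(n+1)\ \le\ VCD(\mathcal F(\mathcal B_{m,n},Y))\ \le\ U(|\mathcal B_{m,n}|,|Y|).$$

*For equality tests, $K$ is independent of the number of symbols.*

*Proof.* The upper bound is Proposition 4. Put $c=|Y|$.

*Stage 1: reductions.* Some length $i\in[n]$ accounts for a fraction at least $1/(n+1)$ of $\mathcal B_{m,n}$, and $\mathcal B_{m,i}\subseteq\mathcal B_{m,n}$. By (2), it suffices to prove, for all $m\ge n\ge 1$, the lower bound

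$$U(M_0,c)-O(\log(n+1)),\qquad M_0=\tbinom mnk^n.$$

Lemma 5 and Observation 10 give the lower bound $U(M_0/\kappa^n,c)-1$. This is enough when $\kappa^n$ is bounded, which covers bounded $n$ and the case $k=1$. It also covers $k>n$: there $\kappa^n\le k^k$, a constant of the test family, and for equality tests $\kappa^n=(1+\frac1{q-1})^n\le e$. We may therefore assume that $n$ is large and $2\le k\le n$.

*Stage 2: dividing the coordinates.* Put

$$R=R(n),\quad u=\lceil\log R\rceil+1,\quad g=\lfloor m/n\rfloor,\quad m'=m-2ug,\quad n'=n-2u.$$

Then $u=O(\log n)$, $n'\ge n/2$ and $m'/n'\ge m/n$.

Divide the first $2ug$ coordinates into $u$ groups of size $2g$. On each group, conjunctions of length at most two disintegrate a set of size $\beta=\max\{2,(gk_0)^2\}$. To see this, apply Lemma 5 with length one, either to the whole group or to each half. Hence conjunctions of length at most $2u$ on these coordinates disintegrate $\beta^u$ points. Let $r=\lfloor\beta^u/R\rfloor$, and note that $r\ge\beta$.

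On the last $m'$ coordinates apply Lemma 7 with length $n'$, which is allowed because $k\le 2n'$. It gives at most $R$ systems of order $\ell\ge\log(\binom{m'}{n'}k^{n'})-O(\log n)$. Lemmas 8 and 9 now yield

$$VCD(\mathcal F(\mathcal B_{m,n},Y))\ge\ell+U(r,c)-1.\tag{5}$$

*Stage 3: counting.* Let $\psi(x)=x^x/(x-1)^{x-1}$, with $\psi(1)=1$. This function is increasing and at most $ex$. The standard entropy estimates [10, Chap. 10] give $\psi(a/b)^b/\sqrt{8b}\le\binom ab\le\psi(a/b)^b$ for integers $a\ge b\ge1$. Since $m/n\le 2g$,

$$\binom mn\le\psi(m'/n')^{n'}(2eg)^{2u}\le\sqrt{8n}\binom{m'}{n'}(2eg)^{2u}.$$

Also $\log r\ge2u\log(gk_0)-\log R-1$. Therefore

$$\log M_0\le\ell+\log r+2u\log(2e\kappa)+O(\log n)=\ell+\log r+O(\log n).$$

Finally, $gk\le\kappa r$, so $\log2M_0\le1+n\log(2egk)=O(n\log2r)$. Substituting these two estimates into (2) gives $U(M_0,c)\le\ell+U(r,c)+O(\log n)$. With (5), this completes the proof. □

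For equality tests and a long range of thresholds, the error term can be reduced to one. The construction works in a wider setting, which we fix for the rest of this section.

Let $X=\prod_{i=1}^m\{0,\dots,q_i-1\}$ with all $q_i\ge2$. Let $\mathcal I$ be any family of subsets of $[m]$ whose largest members have size $n\ge1$. Let $\mathcal B_{\mathcal I}$ consist of all conjunctions $\bigwedge_{i\in I}(x_i=a_i)$ with $I\in\mathcal I$. Put

$$M=|\mathcal B_{\mathcal I}|=\sum_{I\in\mathcal I}\prod_{i\in I}q_i,\qquad T=|X|^2(2M)^{12mn}.$$

**Theorem 12.** *Suppose $[T]\subseteq Y$ and $d\ge n$. If $M\ge2^n\,W(d-n)$, then $VCD(\mathcal F(\mathcal B_{\mathcal I},Y))\ge d$.*

*Proof.* We arrange the conjunctions in groups. In the first stage we show that each group can be made to produce a block of patterns, chosen independently of the blocks of the other groups. In the second stage we cover all patterns by such blocks. Patterns are written as vectors in $\{\pm1\}^d$, ordered coordinatewise, with $+1$ meaning acceptance. Note that $d\le W(d)\le2^nW(d-n)\le M$.

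Write a conjunction $b$ as a word, with $*$ in the untested positions. Call position $i$ *signed* if $b_i\in\{0,1\}$. Its sign is $+1$ if $b_i=1$ and $-1$ if $b_i=0$. Let $s(b)$ be the number of signed positions. For $0\le j\le s(b)$, let $\pi_j(b)$ be the product of the first $j$ signs.

The *shape* $\bar b$ is obtained from $b$ by changing each 0 to 1. Only shapes of members of $\mathcal B_{\mathcal I}$ are considered. A shape $w$ with $s(w)=s$ is shared by $2^s$ members of $\mathcal B_{\mathcal I}$. On these, $(\pi_1,\dots,\pi_s)$ takes every value in $\{\pm1\}^s$.

For a chain $C\subseteq\{\pm1\}^{\{s+1,\dots,d\}}$, define the *block of order $s$*

$$Q_s(C)=\{(\sigma_1,\dots,\sigma_s,\ \sigma_sz):\sigma_1,\dots,\sigma_s\in\{\pm1\},\ z\in C\},$$

with the convention $\sigma_0=1$.

*Stage 1: realizing blocks.* Suppose each shape $w$ is assigned a block $Q_{s(w)}(C_w)$. We construct $d$ multisets on which all patterns in all these blocks are picked out.

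Extend $C_w$ to a maximal chain. The order in which its coordinates change gives integers $v_w(j)$, for $s(w)<j\le d$, such that $|v_w(j)|\le d$ and every $z\in C_w$ has the form

$$z_j=\operatorname{sign}(v_w(j)-\lambda).\tag{6}$$

Here $\lambda\in\frac12\mathbb Z$ depends on $z$, satisfies $|\lambda|\le d+\frac12$, and differs from all the $v_w(j)$.

For a function $g$ on $X$, let $\langle g\rangle_b$ be its average over $b$. For a word $w$ without zeros, put

$$g_w(x)=\prod_{i:\,w_i\ne*}\big(\mathbf 1[x_i=w_i]-\mathbf 1[x_i=0]\big),\qquad\eta(w)=|\{i:w_i\ne*\}|+s(w).$$

Then $\langle g_w\rangle_b$ is a product over the $i$ with $w_i\ne*$. Its $i$-th factor is $1$ if $b_i=w_i$, is $-1$ if $b_i=0$, and is $0$ otherwise. In $\eta$, an untested position counts 0, a signed position counts 2, and any other position counts 1. Comparing positions one at a time, we obtain

$$\langle g_{\bar b}\rangle_b=\pi_{s(b)}(b),\qquad\langle g_w\rangle_b=0\ \text{ if }w\ne\bar b\text{ and }\eta(w)\ge\eta(\bar b).\tag{7}$$

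For $J\subseteq[m]$, write $g_J$ for $g_w$, where $w$ is 1 on $J$ and $*$ elsewhere. Let $L=4M^2$. For $j\in[d]$ define

$$h_j'=\sum_{\text{shapes }w:\ s(w)<j}v_w(j)\,L^{\eta(w)+1}g_w,\qquad h_j''=\sum_{J\subseteq[m],\ |J|=j}L^{\sum_{i\in J}(m-i)}g_J,$$

except that $h_j''=0$ when $j>n$. Put $h_j=h_j'+L^{2n+2}h_j''$.

There are at most $M$ shapes, each has $\eta\le2n$, and $Md\le L/4$. Hence, pointwise,

$$|h_j'|\le\tfrac14L^{2n+2},\qquad|h_j|\le H_0:=2^{m+1}L^{mn+2n+2}.$$

Since $2^m\le|X|$ and $mn+2n+2\le5mn$, we have $2|X|H_0\le T$.

Fix $b\in\mathcal B_{\mathcal I}$, and abbreviate $s=s(b)$ and $\eta=\eta(\bar b)$. The average $\langle g_J\rangle_b$ vanishes unless all positions in $J$ are signed, in which case it is the product of their signs.

If $j\le s$, then $\langle h_j''\rangle_b$ has at most $2^s\le M<L$ non-zero terms. The unique term with the highest power of $L$ comes from the first $j$ signed positions. So $\pi_j(b)\langle h_j''\rangle_b$ is a positive integer, and

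$$\pi_j(b)\langle h_j\rangle_b\ge\tfrac34L^{2n+2}\qquad(j\le s).\tag{8}$$

If $j>s$, then $\langle h_j''\rangle_b=0$, and (7) gives

$$\big|\langle h_j\rangle_b-\pi_s(b)\,v_{\bar b}(j)L^{\eta+1}\big|\le MdL^\eta\le\tfrac14L^{\eta+1}\qquad(j>s).\tag{9}$$

Take $H=H_0$, and let $t_j$ be the multiset in which $x$ has multiplicity $H+h_j(x)\ge0$. Then $\#(t_j,b)=|b|\,(H+\langle h_j\rangle_b)$, where $|b|$ is the number of tuples satisfying $b$.

Given $z\in C_{\bar b}$, choose $\lambda$ as in (6) and put

$$\tau=\pi_s(b)\lambda L^{\eta+1},\qquad y=|b|\,(H+\tau).$$

The number $\tau$ is an integer with $|\tau|\le\frac12L^{2n+2}<H$, so $y\in[T]$. By (8) and (9), the sign of $\#(t_j,b)-y$ is $\pi_j(b)$ for $j\le s$, and $\pi_s(b)z_j$ for $j>s$. As $b$ ranges over the conjunctions of shape $w$ and $z$ ranges over $C_w$, we obtain the whole of $Q_{s(w)}(C_w)$.

*Stage 2: assigning blocks.* For a chain $C$, let $C^+=\{(1,z):z\in C\}$. Both $C^+$ and $-C^+$ are chains. Separating the cases $\sigma_s=\pm\sigma_{s-1}$ gives, for $s\ge1$,

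$$Q_s(C)=Q_{s-1}(C^+)\cup Q_{s-1}(-C^+).\tag{10}$$

Partition $\{\pm1\}^{d-n}$ into $W(d-n)$ chains. The corresponding blocks of order $n$ cover $\{\pm1\}^d$. Starting with these blocks, do the following for $s=n,n-1,\dots,0$.

1. Assign the unassigned blocks, all of which have order $s$, to distinct shapes with $s(w)=s$, until the blocks or the shapes run out.
2. If $s\ge1$, split each remaining block by (10).

Give a block of order $s$ the weight $2^s$. Splitting preserves the total weight, which is $2^nW(d-n)\le M$. If a block remained unassigned at the end, every shape would have received a block. The assigned blocks alone would then weigh $\sum_w2^{s(w)}=M$, a contradiction.

So the assigned blocks cover $\{\pm1\}^d$. Give arbitrary blocks to the unused shapes and apply Stage 1. □

*Example 13.* Take all nine conjunctions on two Boolean attributes, and $d=4$. Partition $\{\pm1\}^2$ into the chains $\{--,\,+-,\,++\}$ and $\{-+\}$. The shape $11$ receives the block of the first chain, which has twelve patterns. The second block splits into $\{\pm(+,+,-,+)\}$ and $\{\pm(+,-,+,-)\}$, and these go to the shapes $1*$ and $*1$. Since $W(5)=10>9$, the VC dimension is exactly 4. ◀

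The monotonicity of $2j\,\omega_{2j}^2$ gives $2^nW(d-n)\le\sqrt{(d+1)/(d-n)}\;W(d)$ for $d>n$. So when $n=o(d)$, the sufficient condition of Theorem 12 is within a factor $1+o(1)$ of the necessary condition $M\ge W(d)$.

Suppose now that conjuncts may be dropped, as in $\mathcal B_{m,n}$. Then no restriction on $n$ is needed.

**Theorem 14.** *Suppose $\mathcal I$ is closed under taking subsets and $[T]\subseteq Y$. Let $U$ be the largest integer with $\binom U{\lfloor U/2\rfloor}\le M$. Then*

$$U-1\le VCD(\mathcal F(\mathcal B_{\mathcal I},Y))\le U.$$

*Proof.* The upper bound is Proposition 4. The subsets of a largest member of $\mathcal I$ show that $M\ge3^n\ge W(n+1)$. Hence $r=U-1-n$ is non-negative. By Theorem 12 with $d=U-1$, it suffices to show $2^nW(r)\le M$.

If $n\ge2r$, then $2^nW(r)\le2^{3n/2}\le3^n\le M$.

Otherwise $r\ge1$, $U\ge3$ and $U+1\le3(r+1)$. By (1),

$$\omega_r^2\le\frac3{4(r+1)}\le\frac9{4(U+1)}\le4\omega_U^2.$$

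Therefore $2^nW(r)=2^{U-1}\omega_r\le2^U\omega_U=W(U)\le M$. □

**Corollary 15.** *Suppose all $q_i$ equal $q$ and all members of $\mathcal I$ have size $n$. Then $VCD(\mathcal F(\mathcal B_{\mathcal I},\{y\}))=\lfloor\log M\rfloor$ for every $y\ge T$.*

*Proof.* Let $d=\lfloor\log M\rfloor$, so that $n\le d\le M$. Run Stage 2 of the proof of Theorem 12 from the partition of $\{\pm1\}^{d-n}$ into singletons. The total weight is $2^d\le M$, and all chains remain singletons. Give singleton chains to the unused shapes as well.

In Stage 1, take $v_w=z$ when $C_w=\{z\}$, and take $\lambda=0$ and $H=\lceil y/q^{m-n}\rceil\ge H_0$. Every conjunction has $|b|=q^{m-n}$, and $\langle h_j\rangle_b$ is an integer. So $\#(t_j,b)\ge y$ exactly when $\langle h_j\rangle_b\ge0$. By (8) and (9), the single threshold $y$ gives every pattern. Proposition 4 supplies the upper bound. □

## 5 Some Illustrations

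### 5.1 Boolean Tuples

Consider all $3^m$ conjunctions on $m\ge2$ Boolean attributes.

**Proposition 16.** *For sets, $VCD(\mathcal G_{m,m})=m\log3-O(\log m)$. For multisets, $VCD(\mathcal F(\mathcal B_{m,m},\mathbb N))=m\log3+\frac12\log m+O(1)$, and for $m=12$ the value is exactly 21.*

*Proof.* Adding or deleting one predicate changes a VC dimension by at most one, so the first claim follows from Example 3 and Theorem 11. The second follows from Theorem 14 and (2). For the third, apply Theorem 12 and Proposition 4 to

$$2^{12}W(9)=516{,}096\le3^{12}=531{,}441<705{,}432=W(22).\qquad\square$$

For $m=12$, applying [11, Theorem 20] to the 4096 tuples gives the lower bound 14.

### 5.2 Climate

The Climate problem of [11, §5.2] has four attributes with three values each, and hence 256 base predicates. With its eight thresholds, the VC dimension is shown there to lie between 8 and 11.

**Proposition 17.** *The Climate class has VC dimension at most 10 for every choice of thresholds. When all thresholds are allowed, its VC dimension is 9 or 10.*

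*Proof.* We have $W(10)=252\le256<462=W(11)$. Apply Proposition 4 and Theorem 14. The class also contains the constant predicate *top*, which picks out no middle-sized subset and so does not affect the upper bound. □

## 6 Discussion

Ng [11, §6] observed that counting the predicates came close to the VC dimension in all the examples analysed. Theorems 11 and 14 show that this holds generally for conjunctions, after one correction: by (2), thresholds stop contributing once there are about $\sqrt{\log M}$ of them.

Disintegration alone cannot establish this. Predicates that isolate the points of a set have linearly independent indicator functions. For equality tests, the indicators of $\mathcal B_{m,n}$ span a space of dimension $\sum_{i\le n}\binom mi(q-1)^i$. For fixed $q$, this is smaller than $|\mathcal B_{m,n}|$ by a factor exponential in $n$.

The loss of one in Theorem 14 is sometimes necessary. For one Boolean attribute we have $M=U=3$. To shatter three multisets, the counts $\#(t,\{0\})$, $\#(t,\{1\})$ and their sum would have to order them strictly, with three different maxima and three different minima. The orders would then be the three cyclic shifts of one order. Any two of these agree on a pair that the third reverses, which is impossible when the third count is the sum of the other two.

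The constant in Theorem 11 must also depend on the test family. For $k$ nested tests with $m=n=1$ and $Y=\{1\}$, the VC dimension is 1, while the upper bound is $\lfloor\log(k+1)\rfloor$.

## 7 Conclusion

We have extended the multiset theorem of [11] from disjoint base predicates to conjunctions. The VC dimension is determined to within one for equality tests with a long range of thresholds, and to within $O(\log(n+1))$ for all tests and thresholds.

**Future Work.** We have not decided whether the error in Theorem 11 can be made independent of $n$, even for $Y=\{1\}$. Nor have we decided in all cases which of the two values in Theorem 14 occurs. The bound $T$ has polynomially many digits in $\log|X|$, and it would be useful to know how far it can be lowered.

**Related Work.** For disjoint base predicates, the problem amounts to covering the Boolean lattice by chains of bounded size. Tomon [14] partitioned the lattice into $W(d)$ chains of size $O(\sqrt d)$, which reduces the number of thresholds needed in Ng's theorem. Sudakov, Tomon and Wagner [13] obtained partitions into $W(d)$ chains, almost all of asymptotically equal size. Such results apply through disintegrated sets and are subject to the limitation described in Section 6. Exact VC dimensions of threshold tests on unrelated real features are given in [5] and [8].

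Sabato and Tishby [12] proved the upper bound $\max\{16,2v\log(2er)\}$ for bags of size at most $r$, a fixed rule for combining instance labels, and a base class of VC dimension $v$. Their lower bounds concern specially constructed classes and halfspaces, and are tight up to constant factors. Here the bags are unbounded and the errors are additive.

Two devices in the proof of Theorem 12 are classical. Geometrically decreasing weights are the usual way to express a decision list as a threshold function (see, for example, [3]). The splitting of blocks follows the proof of Kraft's inequality [7].
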